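# One Greedy Code for All Overflow Thresholds: Asymptotic Majorization for Memoryless Sources on Infinite Compact Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lossless compression, one code minimizes the overflow probability at every threshold. Saito, Yagi and Matsushima proposed a lossy counterpart that repeatedly adds the distortion ball covering the most new probability, and argued that its output distribution majorizes that of every other code. We show that this fails in one shot. The greedy code can need arbitrarily many extra bits, and the worst-case price of the best single ordering is exactly a factor 4 in codebook size.

Our main theorem restores the claim asymptotically. Take a memoryless source on compact alphabets with a continuous distortion measure, a unique optimal output distribution, non-lattice tilted information, and infinitely many distinguishable letters. For each $\eta>0$ there is $c>0$ such that, at large blocklength $n$, the greedy code needs at most $1+\eta$ times the minimum number of codewords, simultaneously for all total error probabilities in $[e^{-cn},1-e^{-cn}]$. The same bound holds for all sufficiently close sources, including those with finite alphabets. The assumptions hold for every bounded real source with infinite support under squared error, at every distortion level strictly between zero and the variance. For these sources the greedy quantizer also has minimum entropy to within $o(1)$ bits.

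## I. Introduction

Without the prefix condition, the best lossless code is explicit: list the source words by decreasing probability and assign them binary strings of increasing length. Kontoyiannis and Verdú [2] showed that this one code minimizes the probability of exceeding every length threshold.

Saito, Yagi and Matsushima [1] asked whether the construction extends to lossy compression. They listed reproduction words greedily, choosing each to cover as much uncovered probability as possible. Lemma 5 of [1] asserts that the resulting code is optimal. Its proof, in Appendix B of [1], shows majorization by assuming that the first $j$ greedy balls cover as much as any $j$ balls. The same construction underlies later work on guessing [3].

That assumption is false in general, which leaves the following question.

(♦) *Is the greedy code nevertheless optimal, for all thresholds at once, when the source is memoryless and the block is long?*

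### A. Contributions

First, we settle the one-shot problem (Proposition 1 and Theorem 1). The formula of [1] for the optimal rate of stochastic codes remains valid, but the greedy code can miss it by an unbounded amount. The best single list loses at most a factor 4 in codebook size, and this constant is sharp.

Second, and mainly, we answer (♦) affirmatively for regular sources on infinite compact alphabets (Theorem 2). The greedy code is within $o(1)$ bits of the best code designed separately for each threshold. This holds for every tie-breaking rule, whenever the total error probability is not exponentially close to 0 or 1. Thus the majorization claimed in [1] holds after stretching the index by $1+\eta$, up to an exponentially small error.

Third, if every source letter can be reproduced with distortion below the target, the greedy quantizer attains the epsilon-entropy of Posner, Rodemich and Rumsey [4] to within $o(1)$ bits (Corollary 1).

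### B. Related Works

Kostina and Verdú [5] determined the minimum log codebook size up to $O(\log n)$. Tan [6] reduced the uncertainty to $O(1)$ for discrete memoryless sources, and Fan [7] determined the minimum entropy up to $O(1)$ under regularity conditions. These results cannot decide (♦), which concerns the bounded term itself. Kostina, Polyanskiy and Verdú [8] gave structural properties of optimal variable-length lossy codes, but no construction.

The failure of greedy covering is classical [9]. For entropy its loss is at most $\log_2e$ bits, and this is tight in general [10]. In fixed dimension, greedy quantizers attain the optimal order of distortion [11]. The factor 4 in Theorem 1 comes from a reduction to online bidding [12].

One step of our proof bounds the uncovered probability below by its value for a Poisson codebook. Hoehner and Kur [13] proved a bound of this kind for antipodal spherical caps whose number is $\exp(o(\sqrt n))$. Our argument borrows Stein's exchangeable pairs [14], comparison in the manner of Slepian [15], and the idea of Talagrand's positivity principle [16]. Viewing distortions as competing particles follows Ruzmaikina and Aizenman [17] and Arguin and Aizenman [18].

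### C. Organization of the Paper

Section II treats the one-shot problem. Section III states the main theorem, and Section IV proves it. Section V concludes. Auxiliary proofs are in the appendices. Logarithms are natural unless a base is shown.

## II. One-Shot Coding Theorem

### A. Problem Formulation

Let $X$ be a source, $d$ a distortion measure, and $B(y)=\{x:d(x,y)\le D\}$. For a finite codebook $\mathcal C$, put
$$u(\mathcal C)=\Pr\Big\{X\notin\bigcup_{y\in\mathcal C}B(y)\Big\}.$$
Let $u^*(M)$ be its minimum over codebooks with at most $M$ words, and let $M^*(\theta)=\min\{M\ge1:u^*(M)\le\theta\}$.

**Definition 1.** For a list $\mathsf L=(y_1,y_2,\dots)$, let $u_{\mathsf L}(M)=u(\{y_1,\dots,y_M\})$ and $M_{\mathsf L}(\theta)=\min\{M\ge1:u_{\mathsf L}(M)\le\theta\}$. The list is *greedy* if each $y_m$ maximizes the probability covered for the first time. We then write $u_g$ and $M_g$.

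Given an allowed excess distortion probability $\epsilon$, a list defines a variable-length code. Let $I$ be the index of the first word covering $X$, and suppose $\Pr\{I=\infty\}\le\epsilon$. The encoder gives up on an event of probability $\epsilon$ made of the largest values of $I$, randomizing at its boundary, and then sends index 1. Otherwise it sends $I$. Index $i$ is written as the $i$-th shortest binary string, of length $\lfloor\log_2i\rfloor$. The index sent exceeds $M$ with probability $(u_{\mathsf L}(M)-\epsilon)^+$. Hence overflow probability $\delta$ is achieved at length threshold $\lfloor\log_2M_{\mathsf L}(\epsilon+\delta)\rfloor$.

### B. The Optimal Rate and the Price of a Single List

Recall from [1] that $G^\delta_{D,\epsilon}(X)$ is the least $\log_2|\mathcal W|$ over all $Y$ and $\mathcal W$ with $\Pr\{d(X,Y)>D\}\le\epsilon$ and $\Pr\{Y\in\mathcal W\}\ge1-\delta$.

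**Proposition 1.** Suppose some codebook has $u(\mathcal C)\le\epsilon$. Then $G^\delta_{D,\epsilon}(X)=\log_2M^*(\epsilon+\delta)$. The least length threshold of a stochastic code with excess distortion probability at most $\epsilon$ and overflow probability at most $\delta$ is $\lfloor\log_2M^*(\epsilon+\delta)\rfloor$.

*Proof.* Any admissible $\mathcal W$ has $u(\mathcal W)\le\epsilon+\delta$. So does the set of at most $2^{j+1}-1$ reproductions of the strings of length at most $j$, for a code with threshold $j$. This gives both converses. For achievability, use a list that starts with an optimal codebook for $\epsilon+\delta$ and continues with $\mathcal C$. ∎

**Theorem 1.** Let the alphabets be finite.

1. Some list satisfies $M_{\mathsf L}(\theta)\le4M^*(\theta)$ for all $\theta$.
2. No constant smaller than 4 works for all sources and distortion measures.
3. The ratio $M_g(\theta)/M^*(\theta)$ can be arbitrarily large.

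*Proof.* For 1), concatenate optimal codebooks of sizes $1,2,4,\dots$.

For the other parts, fix $N$. The source letters are pairs $(t,z)$ with $1\le t\le N$ and $z\in\prod_{j=1}^N\{1,\dots,j\}$, with probabilities proportional to $(3\cdot N!)^{-t}$. For $1\le j\le N$, *family* $j$ consists of the words $(j,1),\dots,(j,j)$. The word $(j,i)$ covers $(t,z)$ exactly when $j\ge t$ and $z_j=i$.

Put $\theta_j=\Pr\{t>j\}$, which is less than the probability of one letter with $t=j$. A codebook has $u\le\theta_j$ exactly when it contains a whole family of index at least $j$. Thus $M^*(\theta_j)=j$.

Suppose the greedy list contains families $1,\dots,j-1$ and a proper part of family $j$. Another word of family $j$ covers $N!/j$ new letters with $t=j$. A word of a later family covers at least one fewer, and the letters with $t>j$ cannot make up the difference. The families are therefore chosen in order, and $M_g(\theta_j)=j(j+1)/2$. This proves 3).

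For 2), suppose that for every $N$ some list has ratio at most $C$. Let $b_1<b_2<\cdots$ be the successive record indices among its completed families, and put $s_i=b_1+\dots+b_i$. Then $s_1\le C$, and the target $\theta_{b_i+1}$ forces $s_{i+1}\le C(b_i+1)$. A diagonal argument gives an infinite sequence with these properties. The number $r=\limsup s_{i+1}/s_i\ge1$ satisfies $r\le C(1-1/r)$. Hence $C\ge r^2/(r-1)\ge4$. ∎

**Remark 1.** Taking $\epsilon=0$ and $\delta=\theta_j$ with $j\ge2$ gives a counterexample to Lemma 5 of [1].

## III. Coding Theorem for a Stationary Memoryless Source

### A. Problem Formulation

Let $\mathcal X,\mathcal Y$ be compact metric spaces and let $d$ be continuous. Let $P$ have support $\mathcal X$, and assume
$$E\min_yd(X,y)<D<\min_yE\,d(X,y).$$
We apply Section II to blocks of length $n$, with balls $\{x:\sum_id(x_i,y_i)\le nD\}$. The required maxima and minima exist by semicontinuity.

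Let $R>0$ be the rate-distortion function of $P$ at $D$, let $-\lambda<0$ be a supporting slope there, and let $Q^*$ be an optimal output distribution. Define
$$\jmath(x)=-\log\int e^{-\lambda(d(x,y)-D)}Q^*(dy),\qquad \imath(x,y)=\jmath(x)-\lambda(d(x,y)-D).$$
We use Csiszár's characterization [19]. The optimal joint law is $dP^*=e^{\imath}\,dP\,dQ^*$. Under it, $E\,d=D$ and $E\jmath=R$. Moreover, $\int e^{\imath(x,y)}P(dx)\le1$ for all $y$, with equality $Q^*$-almost everywhere.

We impose three conditions.

- **(i) Uniqueness.** $Q^*$ is the only probability measure $Q$ with $\int e^{\imath(x,y)}Q(dy)=1$ for all $x$.
- **(ii) Infinitely many letters.** The functions $d(x,\cdot)$, restricted to the support of $Q^*$, form an infinite family modulo additive constants.
- **(iii) Non-lattice tilted information.** The differences $\jmath(x)-\jmath(x')$ generate a dense subgroup of $\mathbb R$.

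### B. Main Theorem

**Theorem 2.** Assume (i)–(iii). For every $\eta>0$ there are $c>0$, $n_0$, and a weak neighborhood $\mathcal U$ of $P$ with the following property. For every $n\ge n_0$, every memoryless source with marginal in $\mathcal U$, and every greedy list for that source,
$$M_g(\theta)\le(1+\eta)M^*(\theta)\qquad\text{for all }\theta\in[e^{-cn},1-e^{-cn}].\tag{1}$$
Consequently,
$$u_g(\lfloor(1+\eta)M\rfloor)\le u^*(M)+e^{-cn}\qquad\text{for all }M\ge1.\tag{2}$$

**Remark 2.** Inequality (2) is an approximate majorization. The $\lfloor(1+\eta)M\rfloor$ most probable greedy outputs carry, up to $e^{-cn}$, as much probability as the $M$ most probable outputs of any quantizer meeting distortion $D$ almost surely. For overflow, (1) says that the greedy code attains exactly the optimal length threshold unless $\log_2M^*(\epsilon+\delta)$ lies within $\log_2(1+\eta)$ below an integer.

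**Remark 3.** The neighborhood $\mathcal U$ contains every sufficiently fine quantization of $P$ with points in $\mathcal X$. These sources have finite alphabets and need not satisfy (i)–(iii).

**Corollary 1.** Assume (i)–(iii) and $\max_x\min_yd(x,y)<D$. For the source $P$, the output $y_I$ of a greedy list satisfies
$$H(y_I)=\inf H(Y^n)+o(1),$$
where the infimum is over all discrete $Y^n$ with $\sum_id(X_i,Y_i)\le nD$ almost surely.

*Proof.* See Appendix D. ∎

### C. Example: Squared Error

**Corollary 2.** Theorem 2 and Corollary 1 apply to every real source with compact infinite support $\mathcal X$, with $\mathcal Y$ its convex hull, $d(x,y)=(x-y)^2$, and $0<D<\operatorname{Var}X$.

*Proof.* The function $x\mapsto\int e^{-\lambda(x-y)^2}Q(dy)$ is entire and determines $Q$. Since $\mathcal X$ has an accumulation point, (i) follows. The function is also nonconstant, so $\jmath$ takes infinitely many values in a bounded interval, which gives (iii). Since $R>0$, the support of $Q^*$ has at least two points, which gives (ii). ∎

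## IV. Proof of Theorem 2

### A. Outline

A greedy step covers at least as much as a word drawn from the best random-coding distribution. This alone is not enough, because earlier steps might have pushed the uncovered probability onto source types that such a word rarely covers. Two facts control this. No code covers a relevant type better than a Poisson codebook with the same mean multiplicity (Lemma 4). Also, all codes cover neighboring types in the same proportions (Lemmas 3 and 5). Together they show that a code which has fallen behind has an unusually profitable next word (Proposition 2). The greedy list therefore catches up.

Throughout, fix marginals $P_n\to P$ and let $X\sim P_n^n$. Call $M=M_n$ *central* if $\log M=nR+o(n)$. We argue along arbitrary sequences, so each conclusion also holds uniformly over the objects chosen.

### B. The Random-Coding Program

For $x\in\mathcal X^n$ and $y\in\mathcal Y^n$, define the *level* of $y$ and the total tilted information by
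$$h(x,y)=\lambda\Big(\sum_id(x_i,y_i)-nD\Big),\qquad J(x)=\sum_i\jmath(x_i).$$
A *soft codebook* is a finite permutation-invariant measure $\nu$ on $\mathcal Y^n$. Put $\Lambda_\nu(x)=\nu\{y:h(x,y)\le0\}$.

A codebook $\mathcal C$ gives a soft codebook $\nu_{\mathcal C}$ by averaging its counting measure over coordinate permutations. Let $k(x)$ be the fraction of permutations of $x$ that $\mathcal C$ leaves uncovered. Then $u(\mathcal C)=Ek(X)$ and $k\ge(1-\Lambda_{\nu_{\mathcal C}})^+$.

The random-coding bound of [5] leads to the convex program
$$F(M)=\min_{\nu(\mathcal Y^n)=M}E\,e^{-\Lambda_\nu(X)}.$$
The minimum exists by weak compactness and lower semicontinuity. Fix a minimizer $\nu^\circ$, write $\Lambda^\circ=\Lambda_{\nu^\circ}$, and put $\Gamma(M)=E[\Lambda^\circ e^{-\Lambda^\circ}]$.

**Lemma 1.** We have $u^*(M)\le F(M)$ for integer $M$. For every $\nu$ of mass $M$ and every $M'>0$,
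$$E[\Lambda_\nu e^{-\Lambda^\circ}]\le\Gamma(M),\tag{3}$$
$$F(M')\ge F(M)-\Gamma(M)(M'-M)/M.\tag{4}$$
In particular, $\Gamma(M)/M$ is nonincreasing.

*Proof.* For the first claim, draw $M$ independent words from $\nu^\circ/M$. Differentiating along the segment from $\nu^\circ$ to $\nu$ gives (3). For (4), use $e^{-\Lambda}\ge e^{-\Lambda^\circ}(1+\Lambda^\circ-\Lambda)$ and rescale (3). ∎

### C. Typical Words and Their Levels

Write $\hat P_x$ and $\hat P_{xy}$ for empirical measures, and use the bounded-Lipschitz metric. Given $\rho_n\to0$, call $y$ *typical* for $x$ if $\hat P_{xy}$ is within $\rho_n$ of $P^*$. Put
$$w(h)=(1+e^h)^{-2},\qquad \bar\Lambda_\nu(x)=\int w(h(x,y))\,\nu(dy).$$
Let $b_\nu(x)$ be the part of this integral coming from atypical words. Note that $\Lambda_\nu\le4\bar\Lambda_\nu$.

**Lemma 2.**

(a) For each $\xi>0$ there is a neighborhood of $P$ such that, for large $n$ and $\hat P_x$ in it, $Q^{*n}\{y:h(x,y)\le0\}\ge e^{-n(R+\xi)}$.

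(b) $E\,e^{J(X)-h(X,y)}\le e^{o(n)}$ uniformly in $y$.

(c) Let $\nu$ have central mass and let $\beta_n=e^{-o(n)}$. There are $\rho_n\to0$ and permutation-invariant sets $\mathcal G_n$ with $\Pr\{X\notin\mathcal G_n\}\le\beta_n$, on which $\hat P_x$ is within $\rho_n$ of $P$ and $b_\nu(x)\le\beta_n$.

*Proof.* See Appendix A. ∎

**Lemma 3.** Suppose $\hat P_x\to P$ and $b_\nu(x)=o(\bar\Lambda_\nu(x))$.

(a) If $f$ is continuous almost everywhere and $|f|\le Cw$, then
$$\int f(h(x,y))\,\nu(dy)=\bar\Lambda_\nu(x)\Big(\int f(h)e^h\,dh+o(1)\Big).$$
In particular, $\Lambda_\nu(x)\sim\bar\Lambda_\nu(x)$.

(b) If $x'$ differs from $x$ only in its first letter, then $\Lambda_\nu(x')\sim e^{\jmath(x_1)-\jmath(x_1')}\Lambda_\nu(x)$.

*Proof.* See Appendix B. ∎

We will use the change of level caused by swapping two letters,
$$s(a,a',y,y')=\lambda\,[d(a,y')+d(a',y)-d(a,y)-d(a',y')].$$
Let $S$ be its value at two independent pairs $(a,y),(a',y')$ of law $P^*$. The density of the swapped configuration relative to the original one is $e^{-S}$.

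Put $\operatorname{osc}(a,a')=\max_{y,y'\in\mathcal Y}|s(a,a',y,y')|$. By (ii) and compactness, there are pairs $a,a'$ with arbitrarily small oscillation for which $s$ is nonzero at some $y,y'$ in the support of $Q^*$. In particular, the support of $S$ generates a dense subgroup of $\mathbb R$.

### D. A Poisson Bound on Each Type Class

**Lemma 4.** Let $\nu=\nu_{\mathcal C}$ for a sequence of codebooks. If $\hat P_x\to P$ and $b_\nu(x)\to0$, then
$$k(x)\ge e^{-\Lambda_\nu(x)}-o(1).$$

*Proof.* Pass to a subsequence on which $\bar\Lambda_\nu(x)\to\Lambda\in[0,\infty]$. If $\Lambda=0$, use $k\ge1-\Lambda_\nu$. Otherwise Lemma 3 applies, and the case $\Lambda=\infty$ is immediate. So assume $0<\Lambda<\infty$. Below, $C$ denotes absolute constants.

*Step 1: a reversible chain.* Fix $L\ge2$ and $0<\zeta\le1/L$, and put $\alpha=(1-\operatorname{osc}/\zeta)^+$. Let $\xi_0$ be a uniformly random permutation of $x$. At each step, choose two positions independently and uniformly, and swap their letters $a,a'$ with probability $\alpha(a,a')$. The chain $\xi_0,\xi_1,\dots$ is stationary and reversible.

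For $y\in\mathcal C$, write $h_y=h(\xi_0,y)$ and $s_y=h(\xi_1,y)-h_y$. Then $|s_y|\le\zeta$. Let $E_0$ denote expectation given $\xi_0$, and put $\sigma^2=E[\alpha S^2]>0$. Symmetry of $\alpha$ gives $E[\alpha e^{-S}]=E\alpha$. Hence, uniformly over words typical for $\xi_0$,
$$E_0e^{-s_y}\to1,\qquad E_0s_y^2\to\sigma^2,\qquad |2E_0s_y-\sigma^2|\le C\zeta\sigma^2+o(1).\tag{5}$$
The last relation follows from the first two by Taylor expansion. By Lemma 3, $E\sum_yf(h_y)\to\Lambda\int fe^h\,dh$.

*Step 2: nearby words are not negatively correlated.* Fix $H,\kappa>0$ and put $m_{yy'}(\xi_0)=E_0e^{-s_y-s_{y'}}$. Call a pair *bad* if $h_y,h_{y'}\le H$ and $m_{yy'}(\xi_0)\le1-2\kappa$. We claim that a bad pair exists with probability $o(1)$.

Fix an integer $T$. Let $\mathcal E$ be the event that at $\xi_T$ no level is below $-T$ and
$$\sum_{y:\,|h(\xi_T,y)|\le H+T}e^{-h(\xi_T,y)}\le T^2.$$
Markov's inequality gives $\limsup_n\Pr(\mathcal E^c)\le\Lambda\big(e^{-T}+2(H+T)/T^2\big)$.

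One swap changes $m_{yy'}$ by $O(1/n)$. Thus, for large $n$, a bad pair has levels at most $H+T$ at $\xi_T$, and satisfies $m_{yy'}\le1-\kappa$ at every state within $T$ steps of $\xi_T$. For any pair with these two properties, running the chain backward gives
$$\Pr\{h_y,h_{y'}\le H\mid\xi_T\}\le e^{2H}E[e^{-h_y-h_{y'}}\mid\xi_T]\le e^{2H}(1-\kappa)^Te^{-h(\xi_T,y)-h(\xi_T,y')}.$$
On $\mathcal E$, the sum over such pairs is at most $e^{2H}T^4(1-\kappa)^T$. Letting $T\to\infty$ proves the claim.

Take $\kappa=\zeta\sigma^2$. For typical words, (5) gives $E_0(e^{-s_y}-1)(e^{-s_{y'}}-1)=m_{yy'}-1+o(1)$. The product inside this expectation differs from $s_ys_{y'}$ by at most $2\zeta(s_y^2+s_{y'}^2)$. So, with probability tending to one, all typical words of level at most $H$ satisfy
$$E_0[s_ys_{y'}]\ge-C\zeta\sigma^2.\tag{6}$$

*Step 3: interpolation.* Fix $\gamma>0$ and $U_0>0$. For $0\le U\le U_0$, put
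$$\psi(h)=\frac1{1+e^{L(h-\gamma)}},\qquad \phi(h)=e^{-U}\psi(h-U),\qquad \phi_y=\phi(h_y),$$
$$\Phi=\sum_y\phi_y,\qquad G_U=\prod_y(1-\phi_y),\qquad A_y=\phi_y\prod_{y'\ne y}(1-\phi_{y'}).$$
Write $\partial_y$ for differentiation in $h_y$. Since $\partial_U\phi=-\phi-\phi'$,
$$\partial_UG_U=\sum_y(A_y+\partial_yA_y).$$
Reversibility gives $E[s_y(A_y(\xi_0)+A_y(\xi_1))]=0$. Expanding $A_y(\xi_1)$ to first order, with remainder $r_y$, yields
$$0=E\sum_y(2s_yA_y+s_y^2\partial_yA_y)+E\sum_{y\ne y'}s_ys_{y'}\partial_{y'}A_y+E\sum_ys_yr_y.\tag{7}$$

We have $0\le-\phi'\le L\phi$ and $|\phi''|\le L^2\phi$. During a step, each $\phi_y$ changes by a factor at most $e$. Using $1-t\le e^{-t}$, and Cauchy–Schwarz for the remainder, we obtain
$$A_y+|\partial_yA_y|\le CL\phi_ye^{-\Phi},\qquad 0\le\partial_{y'}A_y\le CL\phi_y\phi_{y'}e^{-\Phi},$$
$$|r_y|\le CL^2\phi_y(1+\Phi)e^{-\Phi/e}\Big(s_y^2+\sum_{y'}\phi_{y'}s_{y'}^2\Big).$$
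The factor $e^{-\Phi/e}$ absorbs all powers of $\Phi$, so no moment bound on the number of nearby words is needed.

Let $\Phi'$ be the part of $\Phi$ due to words that are atypical or have level above $H$. These words alter the following estimates by at most $CL^2E\Phi'$. By Lemma 3 and $b_\nu(x)\to0$, this error tends to zero as $n\to\infty$ and then $H\to\infty$, uniformly in $U\le U_0$.

By (5), the first term of (7) is $\sigma^2E\,\partial_UG_U+O(L\zeta\sigma^2)$. By (6), the second is at least $-CL\zeta\sigma^2-o(1)$. The third has absolute value at most $CL^2\zeta\sigma^2$. Therefore
$$EG_0\ge EG_{U_0}-CL^2\zeta U_0-o(1).$$

If $\xi_0$ is covered, then $G_0\le e^{-L\gamma}$. Hence $EG_0\le k(x)+e^{-L\gamma}$. At the other end, Jensen's inequality and $1-t\ge e^{-t/(1-t)}$ give
$$\liminf_nEG_{U_0}\ge\exp\Big(-\frac{\Lambda\int\psi e^h\,dh}{1-e^{-U_0}}\Big).$$
Now let $\zeta\to0$, $U_0\to\infty$, $L\to\infty$ and $\gamma\to0$, in that order. The integral tends to 1, which proves the lemma. ∎

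### E. The Gain from One More Word

**Lemma 5.** Let $M$ be central and let $\nu$ have mass $M$. Then $\Gamma(M)\ge e^{-o(n)}$. Every subsequence has a further subsequence along which, for some probability measure $\pi$ on $[0,\infty]$ with $\int r\,\pi(dr)\le1$,
$$\frac{E\,f(\Lambda^\circ,\Lambda_\nu/\Lambda^\circ)}{\Gamma(M)}\longrightarrow\int\!\!\int_0^\infty f(v,r)\,\frac{dv}{v}\,\pi(dr).\tag{8}$$
This holds for every continuous $f$ on $(0,\infty)\times[0,\infty]$ with $|f(v,r)|\le Cv/(1+v)^2$, extended by zero at $v=0$.

*Proof.* See Appendix C. ∎

**Proposition 2.** Let $M$ be central, let $\mathcal C$ be any list of $M$ words, and fix $0<\tau\le1$. Then
$$u(\mathcal C)\ge F(M)-o(\Gamma(M)),\tag{9}$$
$$E[k\Lambda^\circ]\ge\Gamma(M)+\tau\big(u(\mathcal C)-F(M)\big)-\big(\tau^2/2+o(1)\big)\Gamma(M).\tag{10}$$

*Proof.* Write $\Gamma=\Gamma(M)$, $v=\Lambda^\circ$, $\Lambda=\Lambda_{\nu_{\mathcal C}}$ and $r=\Lambda/v$. Consider the tangent
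$$t=e^{-v}(1+v-\Lambda)\le e^{-\Lambda}.$$
Since $k\ge(1-\Lambda)^+$, we always have $(t-k)^+\le ve^{-v}$. Apply Lemma 2(c) with $\beta_n=\Gamma/n$. On $\mathcal G_n$, Lemma 4 gives $(t-k)^+=o(1)$ uniformly. Applying (8) to $(1+v)\min\{\gamma,ve^{-v}\}$ and letting $\gamma\to0$ therefore shows
$$E[(1+v)(t-k)^+]=o(\Gamma).\tag{11}$$
By (3), $Et\ge F(M)$. This proves (9).

For (10), split $v-\tau=(v-\tau)^+-(\tau-v)^+$. Since $k\ge t^+-(t-k)^+$, equation (11) gives
$$E[(v-\tau)^+(k-e^{-v})]\ge E\big[(v-\tau)^+e^{-v}\max\{v(1-r),-1\}\big]-o(\Gamma).$$
By (8), every subsequential limit of the last expectation divided by $\Gamma$ is at least
$$\Big(1-\int r\,\pi(dr)\Big)\int_0^\infty(v-\tau)^+e^{-v}\,dv\ge0.$$
For the other part, $k\le1$ and (8) give
$$E[(\tau-v)^+(k-e^{-v})]\le E[v(\tau-v)^+]=(\tau^2/2+o(1))\Gamma.$$
Subtracting yields $E[(v-\tau)(k-e^{-v})]\ge-(\tau^2/2+o(1))\Gamma$, which is (10). ∎

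### F. Completion of the Proof

*Variation of $\Gamma$.* For central $M$ and fixed $t>0$, the soft codebook $t\nu^\circ$ and (8) give
$$F(tM)-F(M)\le E[e^{-t\Lambda^\circ}-e^{-\Lambda^\circ}]=-(\log t+o(1))\Gamma(M).\tag{12}$$
Apply this at $M$ with $t=2$ and at $2M$ with $t=1/2$. It follows that $\Gamma(M)\le(1+o(1))\Gamma(2M)$.

Fix $0<\tau\le1$ and a central integer $M$. Put $M_0=\lceil M(\Gamma(M)/n)^{1/\tau}\rceil$, which is also central. Iterating the last inequality, and using the monotonicity of $\Gamma(m)/m$ between powers of two, gives for large $n$
$$\Gamma(m)\le3(M/m)^{\tau/2}\,\Gamma(M),\qquad M_0\le m\le M.\tag{13}$$

*The greedy list catches up.* Put $\Delta(m)=u_g(m)-F(m)$. The next greedy word covers at least as much as the average word drawn from $\nu^\circ/m$, where $\nu^\circ$ is the minimizer at mass $m$. Thus
$$u_g(m)-u_g(m+1)\ge E[k\Lambda^\circ]/m.$$
By (4), $F(m)-F(m+1)\le\Gamma(m)/m$. So (10) gives, for large $n$ and all $M_0\le m<M$,
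$$\Delta(m+1)\le\Big(1-\frac\tau m\Big)\Delta(m)+\frac{\tau^2\Gamma(m)}m.$$
Since $\Delta(M_0)\le1$, iteration and (13) yield
$$\Delta(M)\le\Big(\frac{M_0}M\Big)^\tau+\tau^2\sum_{m=M_0}^{M-1}\frac{\Gamma(m)}m\Big(\frac{m+1}M\Big)^\tau\le(12\tau+o(1))\Gamma(M).$$
As $\tau$ is arbitrary,
$$u_g(M)\le F(M)+o(\Gamma(M)).\tag{14}$$

*Comparison of sizes.* Suppose $\log\theta_n$ and $\log(1-\theta_n)$ are both $o(n)$. Then $M=M^*(\theta_n)$ is central. Indeed, Lemma 2(a) and random coding give an exponentially small uncovered probability at every fixed rate above $R$. At rates below $R$, Lemma 2(b) bounds the covered probability by
$$\Pr\{J\le n(R-\xi)\}+Me^{-n(R-\xi)+o(n)},$$
which is exponentially small for small $\xi>0$.

Put $t=(1+\eta)^{1/3}$ and $M_1=\lfloor(1+\eta)M\rfloor$, so that $M_1\ge t^2M$ for large $n$. By (4), $F(tM)\ge F(M_1)+(1-1/t)\Gamma(M_1)$. Combining this with (14), (12) and (9), we get for large $n$
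$$u_g(M_1)\le F(tM)\le F(M)-(\log t-o(1))\Gamma(M)\le u^*(M)\le\theta_n.$$
If no $c,n_0,\mathcal U$ satisfied (1), we could choose $P_n\to P$ and $\theta_n$ along a subsequence contradicting this bound. So (1) holds.

Finally, (2) is trivial if $u^*(M)>1-e^{-cn}$. Otherwise apply (1) with $\theta=\max\{u^*(M),e^{-cn}\}$. ∎

## V. Concluding Remarks

In one shot, lossy compression has no exact counterpart of the optimal lossless ordering. For the memoryless sources considered here, the greedy ordering of [1] is such a counterpart asymptotically. Lemma 1, (9) and (12) also show that the best random code is optimal to the same accuracy.

Three cases remain open. For a fixed finite alphabet, such as a binary source with Hamming distortion, Lemma 4 is unavailable because there are no arbitrarily small swaps. We obtain only the bound of Remark 3. We also do not prove vanishing loss at a fixed positive error exponent, since $c$ depends on $\eta$. Unbounded sources are not covered.

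## Appendix A: Proof of Lemma 2

(a) Draw the $Y_i$ independently from laws proportional to $e^{-\lambda'd(x_i,y)}Q^*(dy)$, with $\lambda'$ slightly larger than $\lambda$. Averaged over $P$, the mean distortion is strictly below $D$, by (ii). The mean log-likelihood ratio with respect to $Q^*$ is below $R+\xi/2$. Both inequalities persist for $\hat P_x$ near $P$. Chebyshev's inequality and a change of measure give the claim.

(b) Put $q(y)=\int e^{\imath(x,y)}P(dx)\le1$, and define $q_n$ using $P_n$. Then $q_n\to q$ uniformly. The expectation equals $\prod_iq_n(y_i)\le e^{o(n)}$.

(c) Let $W_y=e^{\imath(\cdot,y)}P/q(y)$, and fix $\rho>0$. By (i) and compactness, there is $\rho'\in(0,\rho/2)$ with the following property. If $\int(1-q)\,dQ\le\rho'$ and the $x$-marginal of $Q\otimes W$ is within $2\rho'$ of $P$, then $Q\otimes W$ is within $\rho/2$ of $P^*$.

Fix a word $y$ with empirical measure $Q$. The measure $e^{J-h}P_n^n$ is a product measure of total mass at most $\exp(o(n)-n\int(1-q)\,dQ)$. After normalization, its factors converge uniformly to the $W_{y_i}$. Hoeffding's inequality, applied to a finite net of test functions, shows that under the normalized measure $\hat P_{xy}$ is within $\rho'$ of $Q\otimes W$, except with exponentially small probability.

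Hence, for some $c>0$ and uniformly in $y$,
$$E\big[e^{J-h}\,1\{\operatorname{dist}(\hat P_X,P)\le\rho',\ \operatorname{dist}(\hat P_{Xy},P^*)>\rho\}\big]\le e^{-cn}.$$
Shrink $\rho'$ so that $J\ge n(R-c/2)$ on this event. Since $w(h)\le e^{-h}$ and $\nu$ has central mass, Markov's inequality shows that the atypical weight at radius $\rho$ is exponentially small, outside an event of exponentially small probability. This holds for each fixed $\rho$, and $\beta_n$ is subexponential. Letting $\rho=\rho_n$ decrease slowly enough proves (c). ∎

## Appendix B: Proof of Lemma 3

Let $\omega(h)=e^hw(h)$, a probability density on $\mathbb R$. The ratio $\omega(h+s)/\omega(h)$ extends continuously to $h=\pm\infty$, with value $e^{\mp s}$.

**Lemma 6.** Let $\mathcal K$ be a compact metric space and $\mu$ a probability measure on $[-\infty,\infty]\times\mathcal K$. Suppose
$$\int\frac{\omega(h+s)}{\omega(h)}\,g(h+s,r)\,d\mu=\int g\,d\mu\tag{15}$$
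for all continuous $g$, and all $s$ in a set generating a dense subgroup of $\mathbb R$. Then $\mu=\omega(h)\,dh\otimes\pi(dr)$ for some probability measure $\pi$.

*Proof.* The identity extends to bounded Borel functions. Taking indicators of $\{h=\pm\infty\}$ and $s\ne0$ shows that these sets are null. The locally finite measure $\mu/\omega$ is then invariant under a dense group of translations in $h$, hence under all translations. ∎

(a) Let $\mu$ be a subsequential limit on $[-\infty,\infty]$ of the law of $h(x,y)$ under $w(h)\nu(dy)/\bar\Lambda_\nu(x)$. Let $g$ and $\chi$ be continuous, and put $f=gw$. Invariance of $\nu$ under the transposition of positions $i,j$ gives
$$\int\chi(x_i,x_j,y_i,y_j)\,f\big(h+s(x_i,x_j,y_i,y_j)\big)\,d\nu=\int\chi(x_i,x_j,y_j,y_i)\,f(h)\,d\nu.$$
Average over $i,j$ and divide by $\bar\Lambda_\nu(x)$. Atypical words contribute $o(1)$. For typical words, the averages converge uniformly to expectations under $P^*\times P^*$. Thus
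$$E\Big[\chi\int\frac{f(h+S)}{w(h)}\,d\mu\Big]=E[\chi e^{-S}]\int g\,d\mu.$$
Since $\chi$ is arbitrary, (15) holds for every $s$ in the support of $S$. Lemma 6 gives $\mu=\omega(h)\,dh$, which proves (a).

(b) Changing one letter multiplies $w(h)$ by a bounded factor and moves empirical measures by $O(1/n)$. So (a) also applies to $x'$, and it suffices to compare the values of $\bar\Lambda_\nu$. Pass to a subsequence with $x_1\to a$ and $x_1'\to a'$.

Swapping positions 1 and $i\ge2$ of $x'$ does not change $\bar\Lambda_\nu(x')$. The level of $y$ at the swapped word is
$$h(x,y)+\lambda\,[d(x_1',y_i)-d(x_i,y_i)+d(x_i,y_1)-d(x_1,y_1)].$$
Average over $i$ with weights $\chi(x_i)$, where $\chi\ge0$ is a continuous bump at $a$. Let $n\to\infty$, using (a) and typicality, and then shrink the bump. The ratio $\bar\Lambda_\nu(x')/\bar\Lambda_\nu(x)$ converges to
$$\int\!\!\int w\big(h+\lambda[d(a',y)-d(a,y)]\big)\,e^h\,dh\;e^{\imath(a,y)}Q^*(dy)=e^{\jmath(a)-\jmath(a')}.\qquad∎$$

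## Appendix C: Proof of Lemma 5

Put $\ell=\log\Lambda^\circ$, $r=\Lambda_\nu/\Lambda^\circ$ and
$$Z=E\,\omega(\ell)=E\big[\Lambda^\circ/(1+\Lambda^\circ)^2\big].$$

We first show $Z\ge e^{-o(n)}$. By Lemma 2(b) and the law of large numbers for $J$, we have $\Lambda^\circ\le e^{o(n)}$ with probability tending to one. This suffices if $\Pr\{\Lambda^\circ\ge1\}\ge1/2$. Otherwise, apply (3) to $MQ^{*n}$ and use Lemma 2(a). This gives $\Gamma(M)\ge e^{-o(n)}$, and $Z\ge\Gamma(M)/2$ because $(1+v)^2e^{-v}\le2$.

Apply Lemma 2(c) to $\nu+\nu^\circ$ with $\beta_n=Z^2/n$. Let $\mathcal H_n$ be the part of $\mathcal G_n$ where $\bar\Lambda_{\nu^\circ}\ge\sqrt{\beta_n}$. Obtain $X'$ from $X$ by independently resampling its first letter.

On $\{X\in\mathcal H_n\}$, Lemma 3(b) applies to both $\nu^\circ$ and $\nu+\nu^\circ$. Passing from $X$ to $X'$ therefore adds $\jmath(X_1)-\jmath(X_1')+o(1)$ to $\ell$, and multiplies $1+r$ by $1+o(1)$. On $\{X\in\mathcal G_n\setminus\mathcal H_n\}$, both $\Lambda^\circ(X)$ and $\Lambda^\circ(X')$ are $O(\sqrt{\beta_n})$. So the complement of $\{X\in\mathcal H_n\}$ contributes only $O(\sqrt{\beta_n})=o(Z)$ to the expectations below.

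Let $\mu$ be a subsequential limit on $[-\infty,\infty]\times[0,\infty]$ of the law of $(\ell,r)$ under the weight $\omega(\ell)/Z$. For continuous $g$ and $\chi$, write $f(X)=\omega(\ell)g(\ell,r)$. The pair $(X,X')$ is exchangeable, so
$$E[\chi(X_1,X_1')f(X')]=E[\chi(X_1',X_1)f(X)].$$
The variables $\ell,r$ and the set $\mathcal H_n$ depend only on $\hat P_X$. Given $\hat P_X$, the pair $(X_1,X_1')$ has law $\hat P_X\times P_n$, which tends to $P\times P$ on $\mathcal H_n$. Dividing by $Z$ and taking limits gives (15) for every $s=\jmath(a)-\jmath(a')$. By (iii) and Lemma 6, $\mu=\omega(\ell)\,d\ell\otimes\pi$.

This proves (8) with $Z$ in place of $\Gamma(M)$. Taking $f=ve^{-v}$ shows $\Gamma(M)\sim Z$. Finally, apply (8) to $\min\{r,K\}\,ve^{-v}$, use (3), and let $K\to\infty$. This gives $\int r\,\pi(dr)\le1$. ∎

## Appendix D: Proof of Corollary 1

By compactness, some $K$ reproduction letters cover $\mathcal X$ within distortion $D$. Thus $K^n$ words cover $\mathcal X^n$, and $u_g(m)\le e^{-m/K^n}$. In particular, $I$ is finite almost surely.

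Let $p_1\ge p_2\ge\cdots$ be the greedy output probabilities, and let $q_1\ge q_2\ge\cdots$ be those of a competitor with finite entropy. Then $\sum_{i>M}q_i\ge u^*(M)$. Fix $\eta>0$ and define densities on $(0,\infty)$ by
$$p(t)=p_{\lceil t\rceil},\qquad q(t)=\frac{q_{\lceil t/(1+\eta)\rceil}}{1+\eta}.$$
By (2), $\int_t^\infty p\le\int_t^\infty q+e^{-cn}$ whenever $t$ is a multiple of $1+\eta$. The same holds between these points, since the left side is convex and the right side is linear there.

Put
$$\varphi(t)=-\log\big[(1-1/n)\,q(t)+n^{-1}(1+t)^{-2}\big].$$
This function is nondecreasing, and $0\le\varphi(t)\le\log n+2\log(1+t)$. Let $T=nK^n$. The comparison of tails gives
$$\int p(t)\,\varphi(\min\{t,T\})\,dt\le\int q\varphi+e^{-cn}\varphi(T),$$
and the bound on $u_g$ gives $\int_T^\infty p\varphi=o(1)$. By Gibbs' inequality,
$$H(y_I)\le\int p\varphi\le\int q\varphi+o(1)\le H(Y^n)+\log(1+\eta)+o(1),$$
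uniformly over competitors. Let $\eta\to0$. ∎
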